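# The exact threshold for finite length of roughly self-contracted sequences, with an application to a norm-free method for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence or curve in $\mathbb R^d$ is $\lambda$-self-contracted if moving from one of its points to a later one increases the distance to each still later point by at most $\lambda$ times the displacement. For $d\ge2$ and $0\le\lambda<1$, we prove that all bounded $\lambda$-self-contracted sequences and curves have finite length if and only if $\lambda<1/(d-1)$. No continuity is assumed. This settles a question of Daniilidis, Deville and Durand-Cartagena, who treated continuous curves with $\lambda<1/d$. For $1/(d-1)<\lambda<1$ we construct such arcs of Hausdorff dimension greater than one. If the inequality is imposed only on single steps, the admissible tolerance remains positive but decays at least exponentially in $d$. As an application, we add an acceptance test to the norm-free simultaneous method of Che and Li for split equality problems. For orbits in a $d$-dimensional affine subspace and $0<\lambda<1/(d-1)$, the length of the accepted sequence is bounded by a multiple, depending only on $d$ and $\lambda$, of the initial distance to the solution set. At the threshold no such bound holds, even for nonspreading mappings.

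**MSC:** 28A75; 47H09; 47J25; 52A38

**Keywords:** self-contracted sequence; finite length; split equality problem; simultaneous iterative method; nonspreading mapping

## 1 Introduction

In image reconstruction, radiation therapy planning and decentralized decision making, one often seeks two variables that obey separate constraints and have the same linear image. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. Moudafi [1] and Moudafi and Al-Shemas [2] studied the problem of finding a point of

$$\Gamma=\{(x,y)\in F(U)\times F(T):Ax=By\}.\tag{1.1}$$

Their stepsizes are computed from $\|A\|$ and $\|B\|$. To avoid these norms, Che and Li [3] proposed the iteration

$$\begin{cases}r_k=Ax_k-By_k,\\ u_k=x_k-\gamma_kA^*r_k,\quad x_{k+1}=a_kx_k+(1-a_k)Uu_k,\\ v_k=y_k+\gamma_kB^*r_k,\quad y_{k+1}=a_ky_k+(1-a_k)Tv_k,\end{cases}\tag{1.2}$$

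where $a_k\in[a,b]\subset(0,1)$ and, for some $\varepsilon>0$ and $\sigma\in(0,1)$,

$$\gamma_k\ge\varepsilon,\qquad \gamma_k\max\{\|A^*r_k\|^2,\|B^*r_k\|^2\}\le(1-\sigma)\|r_k\|^2.\tag{1.3}$$

They took $U$ and $T$ to be generated by finite families of strictly pseudononspreading mappings. Assuming consistency and demiclosedness, they showed that $z_k=(x_k,y_k)$ converges weakly to a solution and that $\|z_{k+1}-z_k\|\to0$.

Their argument compares the iterates with solutions, and it controls the squares of the steps. It does not control the length $\sum_k\|z_{k+1}-z_k\|$, which matters when agents pay for every change of decision (compare the costs to move in [4]). A bound on the length that is independent of the data can be obtained by comparing the iterates with later iterates:

$$\|z_j-z_k\|\le\|z_i-z_k\|+\lambda\|z_i-z_j\|,\qquad i\le j\le k.\tag{1.4}$$

For $\lambda=0$, this is the self-contractedness of Daniilidis, Ley and Sabourau [5]. Bounded self-contracted curves have finite length in $\mathbb R^d$ [6–8], in finite-dimensional normed spaces [9], and in many metric spaces [10]. Böhm and Daniilidis [11] showed that the projected gradient method for a smooth convex function, with short or backtracked steps, is self-contracted. The orbits of (1.2) need not be, so it is natural to ask how much slack can be allowed.

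Daniilidis, Deville and Durand-Cartagena [12] introduced (1.4), with time reversed, under the name *$\lambda$-curve*. They proved that bounded continuous $\lambda$-curves have finite length if $\lambda<1/d$, or if $d=2$ and $\lambda<1$. They left the remaining cases open; the question is recalled in [11]. For the weaker *$\lambda$-cone property* they constructed a bounded curve of infinite length in $\mathbb R^3$ with $\lambda=1/\sqrt5$. Durand-Cartagena and Tyson [13] obtained finite length for sufficiently small $\lambda$ in a class of metric spaces. To our knowledge, no bounded curve of infinite length in $\mathbb R^d$ satisfying (1.4) was known for any $\lambda<1$.

In this article we answer the question for $\lambda$-curves completely. The threshold is

$$\lambda_d=\frac1{d-1}.$$

For $\lambda<\lambda_d$, the length is at most $C(d,\lambda)$ times the diameter (Theorem 3.1). For $d\ge3$, the length of a bounded curve can be infinite at $\lambda_d$ (Theorem 3.2), and above $\lambda_d$ its Hausdorff dimension can exceed one (Theorem 3.3). Theorem 3.4 treats the one-step version of (1.4).

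The proof for $\lambda<1/d$ in [12] places the future of each point in a pointed cone. For sequences with $\lambda>1/d$ this can fail, because later points may surround the current one. We show by a parity argument that the directions to later points nevertheless avoid a neighborhood of a hyperplane. The sequence then lies on boundedly many Lipschitz graphs, and this suffices.

These results determine exactly when the following acceptance test gives a uniform length bound for (1.2).

**Algorithm 1.1** Fix $\lambda\in(0,1)$, run (1.2) with stepsizes (1.3), and put $w_0=z_0$. When $w_0,\dots,w_n$ have been accepted, accept as $w_{n+1}$ the first subsequent iterate $z_k$ such that

$$\|w_j-z_k\|\le\|w_i-z_k\|+\lambda\|w_i-w_j\|,\qquad 0\le i<j\le n.\tag{1.5}$$

The iteration (1.2) continues from $z_k$ whether or not $z_k$ is accepted.

**Remark 1.1** The test uses only the iterates, and it becomes more permissive as $\lambda$ grows. Our bound (Theorem 4.1) requires a finite-dimensional orbit and concerns the accepted points only. Theorem 4.2 shows that the full orbit admits no such bound.

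## 2 Preliminaries

Throughout, $d\ge2$, $0\le\lambda<1$, and $\mathbb S^{d-1}$ is the unit sphere of the Euclidean space $\mathbb R^d$. A *curve* is any mapping $\zeta:I\to\mathbb R^d$ with $I\subset\mathbb R$, so sequences are included. Its *chords* are the vectors $\zeta(t)-\zeta(s)$ with $s<t$. Its *length* $\ell(\zeta)$ is the supremum of $\sum_k\|\zeta(t_{k+1})-\zeta(t_k)\|$ over all $t_0<\dots<t_N$ in $I$.

**Definition 2.1** A curve $\zeta$ is *$\lambda$-self-contracted* if the points $z_k=\zeta(t_k)$ satisfy (1.4) whenever $t_0<\dots<t_N$.

We begin with elementary facts. Part (a) is [12, Proposition 2.4].

**Lemma 2.1** *If $z_0,\dots,z_N$ is $\lambda$-self-contracted, then:*

(a) $\langle z_j-z_i,z_k-z_i\rangle\ge-\lambda\|z_j-z_i\|\|z_k-z_i\|$ *for $j,k>i$;*

(b) $\operatorname{diam}\{z_i,\dots,z_j\}\le\frac4{1-\lambda}\|z_j-z_i\|$ *for $i\le j$.*

*In the other direction:*

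(c) *if any two chords $x,x'$ of a curve satisfy $\langle x,x'\rangle\ge-\lambda\|x\|\|x'\|$, then the curve is $\lambda$-self-contracted in both orientations.*

*Proof* (a) We may assume $j\le k$. Put $s=\|z_j-z_i\|$ and $t=\|z_k-z_i\|$. By (1.4),

$$2\langle z_j-z_i,z_k-z_i\rangle\ge s^2+t^2-(t+\lambda s)^2\ge-2\lambda st.$$

(b) For $i\le l\le j$, we have

$$\|z_l-z_i\|\le\|z_l-z_j\|+\|z_j-z_i\|\le2\|z_j-z_i\|+\lambda\|z_l-z_i\|.$$

Thus $z_l$ is within $\frac2{1-\lambda}\|z_j-z_i\|$ of $z_i$.

(c) For successive chords $x,x'$,

$$\|x+x'\|\|x'\|\ge\langle x+x',x'\rangle\ge\|x'\|^2-\lambda\|x\|\|x'\|.$$

Hence $\|x'\|\le\|x+x'\|+\lambda\|x\|$, which is (1.4). The hypothesis is unchanged by reversal. □

The next lemma is the key step. We use one fact about the degree modulo two [14, §4]: if a smooth mapping $\mathbb S^{d-1}\to\mathbb S^{d-1}$ is smoothly homotopic to the identity, then each regular value has an odd number of preimages. Carathéodory's theorem is used as in [12, Lemma 3.1], but the topological argument lets us apply it in one dimension less. A related use of an antipodal obstruction appears in [15].

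**Lemma 2.2** *Let $\lambda<\lambda_d$ and put*

$$\eta=\sqrt{\frac{1-(d-1)\lambda}{d}}.\tag{2.1}$$

*Let $S\subset\mathbb S^{d-1}$ be finite, with $\langle u,u'\rangle\ge-\lambda$ for all $u,u'\in S$. Then there is $n\in\mathbb S^{d-1}$ such that $|\langle n,u\rangle|\ge\eta$ for all $u\in S$.*

*Proof* Choose a smooth even function $\varphi\ge0$ that is positive exactly on $(-\eta,\eta)$. For $n\in\mathbb S^{d-1}$, set

$$V(n)=\sum_{u\in S}\varphi(\langle n,u\rangle)\bigl(u-\langle n,u\rangle n\bigr).$$

Then $V(n)\perp n$ and $V(-n)=V(n)$.

We claim that $V$ has a zero. Otherwise $f=V/\|V\|$ is smoothly homotopic to the identity through $n\cos t+f(n)\sin t$, $0\le t\le\pi/2$. By Sard's theorem $f$ has a regular value, and this value has an odd number of preimages. But $f$ is even, so its preimages come in antipodal pairs. This proves the claim.

Let $V(n)=0$, and suppose that $S'=\{u\in S:|\langle n,u\rangle|<\eta\}$ is nonempty. Then $0$ lies in the convex hull of the projection of $S'$ onto $n^\perp$. Since $\dim n^\perp=d-1$, Carathéodory's theorem gives a convex combination $w=\sum_{i=1}^d\beta_iu_i$, with $u_i\in S'$, that is a multiple of $n$. Hence $\|w\|=|\langle n,w\rangle|<\eta$. On the other hand,

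$$\|w\|^2\ge\sum_i\beta_i^2-\lambda\Bigl(1-\sum_i\beta_i^2\Bigr)\ge\frac{1+\lambda}d-\lambda=\eta^2.$$

This contradiction shows that $S'$ is empty. □

The following lemma allows us to disregard the order of the points.

**Lemma 2.3** *Let $z_0,\dots,z_N$ be $\lambda$-self-contracted, and let $E$ be the edge set of any connected graph on $\{0,\dots,N\}$. Then*

$$\sum_{k=0}^{N-1}\|z_{k+1}-z_k\|\le\frac4{1-\lambda}\sum_{\{i,j\}\in E}\|z_i-z_j\|.$$

*Proof* Put $\kappa=4/(1-\lambda)$. For $r>0$, let $m(r)$ be the number of steps with $\|z_{k+1}-z_k\|>\kappa r$. These steps cut $\{0,\dots,N\}$ into $m(r)+1$ blocks of consecutive indices. By connectedness, at least $m(r)$ edges join different blocks. By Lemma 2.1(b), each such edge has length greater than $r$. Therefore

$$m(r)\le\#\{\{i,j\}\in E:\|z_i-z_j\|>r\}.$$

Integrating over $r\in(0,\infty)$ gives the result. □

We now prepare the examples. Let $d\ge3$, and fix a unit vector $e$. Let $q_1,\dots,q_d\in e^\perp$ be unit vectors forming a regular simplex, so that

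$$\sum_jq_j=0,\qquad\langle q_i,q_j\rangle=-\lambda_d\quad(i\ne j).$$

Let $Y$ be the union of the rays $[0,\infty)q_j$. For $p\in e^\perp$ write $\widehat p=(e+p)/\|e+p\|$, and put

$$\Sigma=\Bigl\{p\in e^\perp:\ \|\widehat p-\widehat p_0\|<\tfrac{\lambda_d}2\langle\widehat p_0,e\rangle^2\text{ for some }p_0\in Y\Bigr\}.$$

This set is open in $e^\perp$ and contains $Y$. Fix $\rho>0$ such that it contains the closed ball of radius $\rho$ about $0$.

**Definition 2.2** A function $\psi:[0,1]\to e^\perp$ is *admissible* if all its difference quotients belong to $\Sigma$. A *bump* is a continuous admissible function with finitely many affine pieces that vanishes outside $[1/3,2/3]$ and satisfies $\|\psi\|_\infty\le\rho/3$. Its *copy* on $[s,s+l]$ is $t\mapsto l\psi((t-s)/l)$.

A copy has the same difference quotients as $\psi$, and its total variation is $l$ times that of $\psi$.

**Lemma 2.4**

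(a) *If $\psi$ is admissible, then $t\mapsto te+\psi(t)$ is $\lambda_d$-self-contracted in both orientations.*

(b) *Let $\Psi:[0,1]\to e^\perp$ be a copy of a bump on each of at most countably many intervals with disjoint interiors, and let it be zero elsewhere. Then $\Psi$ is continuous and admissible.*

*Proof* (a) Let $p,p'\in\Sigma$, with corresponding points $p_0,p_0'\in Y$. Write $\widehat p_0=se+tq_i$ and $\widehat p_0'=s'e+t'q_j$. The coefficients are nonnegative, and $s^2+t^2=s'^2+t'^2=1$. Thus

$$\langle\widehat p_0,\widehat p_0'\rangle\ge-\lambda_dtt'\ge-\lambda_d+\tfrac{\lambda_d}2(s^2+s'^2).$$

It follows that

$$\langle\widehat p,\widehat p'\rangle\ge\langle\widehat p_0,\widehat p_0'\rangle-\|\widehat p-\widehat p_0\|-\|\widehat p'-\widehat p_0'\|>-\lambda_d.$$

Every chord has direction $\widehat p$ for some $p\in\Sigma$, so Lemma 2.1(c) applies.

(b) Let $Z$ be the complement in $[0,1]$ of the union of the open intervals. Then $\|\Psi(t)\|\le\rho\operatorname{dist}(t,Z)$, which gives continuity at the points of $Z$. If $[s,t]$ meets $Z$, the same estimate gives $\|\Psi(t)-\Psi(s)\|\le\rho(t-s)$. Otherwise $[s,t]$ lies in one of the intervals. In both cases the difference quotient belongs to $\Sigma$. □

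The next proof uses the oscillation technique of convex integration [16].

**Lemma 2.5** *For all $M,\delta>0$, there is a bump with $\|\psi\|_\infty\le\delta$ and total variation at least $M$.*

*Proof* *Step 1: a refinement.* Let $\psi$ be continuous and admissible, and affine with slope $p$ on an interval $J$. Suppose that $p=\sum_i\beta_ip_i$ is a finite convex combination with $\operatorname{conv}\{p_i\}\subset\Sigma$. Given $\theta\in(0,1)$, let $J'$ be the closed interval concentric with $J$ of length $\theta|J|$.

Divide $J'$ into $n$ equal intervals. Divide each of these into pieces of relative lengths $\beta_i$, and use slope $p_i$ on the $i$th piece. This defines a continuous function $\psi_n$ that equals $\psi$ outside $J'$, and $\psi_n\to\psi$ uniformly.

We check that $\psi_n$ is admissible for large $n$. If $s,t\in J$, its difference quotient lies in $\operatorname{conv}\{p_i\}$. If $s,t\notin J'$, the quotient is unchanged. In all other cases $|t-s|\ge(1-\theta)|J|/2$. Over the pairs satisfying this inequality, the quotients of $\psi$ form a compact subset of the open set $\Sigma$, and those of $\psi_n$ converge to them uniformly.

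*Step 2: repeated refinements.* Choose an integer $N\ge6M/\rho$, and choose $\theta<1$ with $\theta^{3N}\ge1/2$. Start with $\psi=0$, and call $[1/3,2/3]$ active. One round consists of two operations, each carried out on one interval at a time.

1. On each active interval, refine the slope $0$ using $0=\frac1d\sum_j\rho q_j$. The convex hull of these slopes lies in the ball of radius $\rho$.
2. On each new piece of slope $\rho q_j$, refine using
$$\rho q_j=\theta\cdot0+(1-\theta)\frac{\rho q_j}{1-\theta}.$$
The convex hull of these slopes lies in $Y$.

The pieces of slope $0$ created by the second operation are the active intervals of the next round.

Suppose the active intervals have total length $l$ before a round. They have total length $\theta^3l$ after it. The new pieces of slope $\rho q_j/(1-\theta)$ carry variation $\theta^2\rho l$, and they are never modified again. After $N$ rounds the variation is therefore at least

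$$\frac\rho3\sum_{i=0}^{N-1}\theta^{3i+2}\ge\frac{N\rho}6\ge M.$$

There are finitely many refinements. We choose the $i$th to change the function by at most $2^{-i}\min\{\delta,\rho/3\}$, $i\ge1$. The result is the required bump. □

## 3 Main results

We first treat the range below the threshold.

**Theorem 3.1** *Let $d\ge2$ and $0\le\lambda<1/(d-1)$, and define $\eta$ by (2.1). Every bounded $\lambda$-self-contracted curve $\zeta:I\to\mathbb R^d$ satisfies*

$$\ell(\zeta)\le C(d,\lambda)\operatorname{diam}\zeta(I),\qquad C(d,\lambda)=\frac3{1-\lambda}\Bigl(\frac5\eta\Bigr)^{d+1}.\tag{3.1}$$

*Proof* It suffices to consider a finite sequence $z_0,\dots,z_N$. Let $D$ be its diameter. By Lemma 2.1(a), each set

$$S_i=\Bigl\{\frac{z_j-z_i}{\|z_j-z_i\|}:j>i,\ z_j\ne z_i\Bigr\}$$

satisfies the hypothesis of Lemma 2.2. Hence there is a unit vector $n_i$ with

$$|\langle n_i,z_j-z_i\rangle|\ge\eta\|z_j-z_i\|,\qquad j>i.\tag{3.2}$$

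By the usual volume comparison, $\mathbb S^{d-1}$ has an $\eta/2$-net with $m\le(1+4/\eta)^d\le(5/\eta)^d$ points. Assign each index $i$ to a net point $\nu$ within $\eta/2$ of $n_i$, and let $I_\nu$ be the set of indices assigned to $\nu$. Applying (3.2) at the smaller index gives

$$\|z_j-z_i\|\le\frac2\eta|\langle\nu,z_j-z_i\rangle|,\qquad i,j\in I_\nu.\tag{3.3}$$

Order $I_\nu$ by the value of $\langle\nu,z_i\rangle$, and join neighbors in this order. The right sides of (3.3) telescope, so the resulting path has length at most $2D/\eta$. Join the paths of the nonempty classes by at most $m-1$ further edges, each of length at most $D$.

We obtain a connected graph on $\{0,\dots,N\}$ of total length at most $3mD/\eta$. By Lemma 2.3,

$$\sum_{k=0}^{N-1}\|z_{k+1}-z_k\|\le\frac{12mD}{(1-\lambda)\eta}\le C(d,\lambda)D.\qquad\square$$

**Theorem 3.2** *Let $d\ge3$. There is a continuous $\lambda_d$-self-contracted curve $[0,1]\to\mathbb R^d$ of infinite length. There is also a convergent $\lambda_d$-self-contracted sequence in $\mathbb R^d$ of infinite length.*

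*Proof* For $n\ge1$, Lemma 2.5 provides a bump of variation at least $2^n$. Place its copy on $[1-2^{1-n},1-2^{-n}]$. Call the resulting function $\Psi$, with $\Psi(1)=0$.

By Lemma 2.4, the curve $\zeta(t)=te+\Psi(t)$ is continuous and $\lambda_d$-self-contracted. Each copy contributes at least $1$ to its length. Each copy has finitely many vertices, so the vertices of $\zeta$, taken in order, form a sequence of infinite length that converges to $e$. □

Condition (1.4) weakens as $\lambda$ increases, and $\lambda_2=1$. The two theorems therefore give the following characterization.

**Corollary 3.1** *For $d\ge2$ and $0\le\lambda<1$, all bounded $\lambda$-self-contracted curves in $\mathbb R^d$ have finite length if and only if $\lambda<1/(d-1)$. The same equivalence holds for sequences alone, and for continuous curves on intervals alone.*

Above the threshold the failure is stronger. We use the Moran–Hutchinson theorem [17]. If a nonempty compact set in $\mathbb R^d$ is the disjoint union of $m$ similar copies of itself with ratio $r<1$, then its Hausdorff dimension $\alpha$ satisfies $mr^\alpha=1$.

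**Theorem 3.3** *Let $d\ge3$ and $1/(d-1)<\lambda<1$. For some $\alpha>1$, there is a continuous injective $\lambda$-self-contracted curve $[0,1]\to\mathbb R^d$ whose image has Hausdorff dimension at least $\alpha$. There is also a convergent $\lambda$-self-contracted sequence in $\mathbb R^d$ with $\sum_k\|z_{k+1}-z_k\|^\alpha=\infty$.*

*Proof* For small $\delta\ge0$, put

$$r=\frac{1+d\delta^2}{d+1}\le\frac12,\qquad g_j=\delta(q_j-\delta e),\qquad f_j(x)=rx+jre+\sum_{i=1}^jg_i.$$

Here $1\le j\le d$ for $g_j$, and $0\le j\le d$ for $f_j$. We have $f_0(0)=0$, $f_d(e)=e$ and $f_j(0)-f_{j-1}(e)=g_j$.

Divide $[0,1]$ into $2d+1$ equal intervals, called alternately *copy intervals* and *segment intervals*, starting with a copy interval. Given a continuous path $\zeta$ from $0$ to $e$, define a new path on these intervals, with affine changes of parameter. It runs through $f_0\circ\zeta$, the segment with displacement $g_1$, $f_1\circ\zeta$, and so on, ending with $f_d\circ\zeta$. This operation is an $r$-contraction in the uniform metric. Let $\zeta_\delta$ be its fixed point.

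Fixed points of uniform contractions depend continuously on the parameter, so $\zeta_\delta\to\zeta_0$ uniformly as $\delta\to0$. Moreover, $\zeta_0(t)=c(t)e$, where $c$ is nondecreasing and increases by $1/(d+1)$ on each copy interval.

Put $\tau=(\lambda-\lambda_d)/8$, and consider the convex cone

$$K=\{se+p:\ p\in e^\perp,\ \|p\|\le\tau s\}.$$

By the uniform convergence, we can fix $\delta\in(0,\tau]$ so that $\zeta=\zeta_\delta$ has the following property:

$$\zeta(t)-\zeta(s)\in K\setminus\{0\}\quad\text{whenever }[s,t]\text{ contains a copy interval}.\tag{3.4}$$

A chord over a subinterval of a copy interval is $r$ times the chord over the rescaled subinterval. Repeated rescaling and (3.4) show that all vectors $\zeta(t)-\zeta(0)$ and $\zeta(1)-\zeta(t)$ lie in $K$.

Now consider any chord. After rescaling, its parameter interval is not contained in a copy interval. If it contains a copy interval, (3.4) applies. Otherwise it meets the interior of exactly one segment interval, and it lies in the union of that interval and its two neighbors. In that case the chord belongs to $K+(0,1]g_j$ for some $j$.

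In both cases the chord has the form

$$se+tq_j+\xi,\qquad s,t\ge0,\quad(s,t)\ne(0,0),\quad\|\xi\|\le\tau s+\delta t\le2\tau\sqrt{s^2+t^2}.$$

So it is nonzero, and its direction is within $4\tau$ of that of $se+tq_j$. Any two chord directions therefore have inner product at least $-\lambda_d-8\tau=-\lambda$. Hence $\zeta$ is injective, and it is $\lambda$-self-contracted by Lemma 2.1(c).

The image of $\zeta$ is compact and invariant under $f_0,\dots,f_d$, so it contains their attractor. The $d+1$ copies of the attractor are disjoint, because $\zeta$ is injective. Its dimension $\alpha$ satisfies $(d+1)r^\alpha=1$, and $\alpha>1$ because $(d+1)r>1$.

Finally, for each $n\ge0$, the curve contains $d(d+1)^n$ segments of generation $n$, each of length $r^n\|g_1\|$. No two segments overlap. In every generation the $\alpha$th powers of their lengths sum to $d\|g_1\|^\alpha$. Taking the endpoints of enough generations, we find in each arc $f_d^{\,m}\circ f_0\circ\zeta$ a finite ordered set whose sum of $\alpha$th powers of steps is at least $1$. These arcs occur successively along $\zeta$ for $m=0,1,\dots$, and they shrink to $e$. Concatenating the finite sets gives the required sequence. □

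An analysis of an algorithm often supplies (1.4) for single steps only:

$$\|z_{k+1}-z_n\|\le\|z_k-z_n\|+\mu\|z_{k+1}-z_k\|,\qquad n>k.\tag{3.5}$$

For this condition the tolerance is much smaller in high dimension. Part (b) below iterates, in orthogonal planes, the helix used in [12, Lemma 4.4].

**Theorem 3.4**

(a) *For each $d\ge2$, there is $\mu_d>0$ such that every bounded sequence in $\mathbb R^d$ satisfying (3.5) with $0\le\mu\le\mu_d$ has finite length.*

(b) *If $m\ge1$, $d\ge2m+2$ and $\mu>5^{-m/2}$, then some bounded sequence in $\mathbb R^d$ satisfies (3.5) and does not converge.*

*Proof* (a) Put $\lambda=1/d$, $C'=4C(d,\lambda)/(1-\lambda)$ and $\mu_d=\lambda/C'$. We show by induction that $z_0,\dots,z_N$ is $\lambda$-self-contracted. This is clear for $N=0$.

Assume it for $N$, and let $i\le j\le N$. By Theorem 3.1 and Lemma 2.1(b), the length of $z_i,\dots,z_j$ is at most $C'\|z_i-z_j\|$. Summing (3.5) over $i\le k<j$ gives

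$$\|z_j-z_{N+1}\|\le\|z_i-z_{N+1}\|+\mu C'\|z_i-z_j\|.$$

Since $\mu C'\le\lambda$, the induction is complete. Theorem 3.1 now applies to the whole sequence.

(b) Let $\operatorname{sinc}t=(\sin t)/t$, and recall that $\operatorname{sinc}t>-0.22$. Put $b_j=2\cdot5^{(j-1)/2}$, $F_0=1$, and

$$F_j(t)=F_{j-1}(t)+b_j^2\operatorname{sinc}(\omega_jt),\qquad t\ge0,\quad 1\le j\le m.$$

Then $F_j(0)=5^j$.

We choose $\omega_j>0$ inductively so that $\inf F_j>0$. There is an interval $[0,\delta]$ on which $F_{j-1}\ge0.9\cdot5^{j-1}$. On this interval $F_j\ge0.02\cdot5^{j-1}$, whatever $\omega_j$ is. Beyond it, $F_j\ge\inf F_{j-1}-b_j^2/(\omega_j\delta)$, which is positive for large $\omega_j$.

In $\mathbb C^{m+1}=\mathbb R^{2m+2}$, define a bounded curve $\zeta=(c_0,\dots,c_m)$ for $t\ge1$ by

$$c_0(t)=(1+1/t)\exp(\mathrm it),\qquad c_j(t)=\frac{b_j}{\omega_j}\exp\bigl(-t+\mathrm i\omega_j\exp t\bigr).$$

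As $t\to\infty$,

$$c_0'(t)=\mathrm i\exp(\mathrm it)+o(1),\qquad c_j'(t)=\mathrm ib_j\exp(\mathrm i\omega_j\exp t)+o(1),\qquad\|\zeta'(t)\|\to5^{m/2}.$$

For $t>s\ge1$, we also have

$$|c_0(t)-c_0(s)|\ge\tfrac12\min\{t-s,s^{-2}\}.\tag{3.6}$$

To see this, compare arguments when $t-s\le1$, and compare moduli otherwise. Put $\Delta=\zeta(t)-\zeta(s)$. Below, $o(1)$ refers to $s\to\infty$, uniformly in $t$.

*Case 1: $t-s\ge s\exp(-s)$.* The last $m$ components of $\Delta$ are $O(\exp(-s))$, which is $o(\|\Delta\|)$ by (3.6). Hence $\langle\zeta'(s),\Delta\rangle\ge-(1+o(1))\|\Delta\|$.

*Case 2: $t-s<s\exp(-s)$.* For $u\in[s,t]$, we have $\exp u-\exp s=(u-s)\exp s+o(1)$. Thus

$$\langle\zeta'(s),\zeta'(u)\rangle=1+\sum_{j=1}^mb_j^2\cos\bigl(\omega_j(u-s)\exp s\bigr)+o(1).$$

Integration gives $\langle\zeta'(s),\Delta\rangle=(t-s)\bigl[F_m((t-s)\exp s)+o(1)\bigr]$, which is positive for large $s$.

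Fix $\mu'\in(5^{-m/2},\mu)$. The two cases show that, for some $t_0$,

$$\langle\zeta'(s),\zeta(t)-\zeta(s)\rangle\ge-\mu'\|\zeta'(s)\|\|\zeta(t)-\zeta(s)\|,\qquad t>s\ge t_0.\tag{3.7}$$

Equivalently, $\frac{\partial}{\partial s}\|\zeta(s)-\zeta(t)\|\le\mu'\|\zeta'(s)\|$. We take $t_0$ large enough that $\zeta'$ does not vanish on $[t_0,\infty)$.

Choose $t_k\uparrow\infty$, with $t_{k+1}-t_k\to0$, so that each arc over $[t_k,t_{k+1}]$ is at most $\mu/\mu'$ times as long as its chord. Integrating the derivative bound shows that $z_k=\zeta(t_k)$ satisfies (3.5). The first components of this sequence accumulate at every point of the unit circle. □

**Remark 3.1** The same two cases give (3.7) with $\zeta'(t)$ in place of $\zeta'(s)$. That inequality is the $\mu'$-cone property of [12]. For $d\ge8$ and $m=\lfloor d/2\rfloor-1$, we have $5^{-m/2}<1/d$. So, for $d\ge8$, bounded smooth curves of infinite length with the $\lambda$-cone property exist throughout the range $[1/d,1/\sqrt5)$ left open in [12]. We do not determine the exact threshold for the cone property or for (3.5).

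## 4 Applications

We return to the split equality problem and give $H_1\times H_2$ its product Hilbert norm.

### 4.1 A length bound that is independent of the operators

A mapping $U$ is *quasi-nonexpansive* if $\|Ux-q\|\le\|x-q\|$ for all $x$ and all $q\in F(U)$. The mapping $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. The mappings generated in [3] by finite families of strictly pseudononspreading mappings are quasi-nonexpansive [3, Lemma 2.2], and demiclosedness is assumed there.

**Theorem 4.1** *Let $U$ and $T$ be quasi-nonexpansive, let $I-U$ and $I-T$ be demiclosed at zero, and let $\Gamma\ne\emptyset$. Suppose that an orbit $\{z_k\}$ of (1.2)–(1.3) lies in an affine subspace of finite dimension $d\ge2$. If $0<\lambda<1/(d-1)$, then Algorithm 1.1 accepts infinitely many iterates. They converge to a point of $\Gamma$, and*

$$\sum_{n=0}^\infty\|w_{n+1}-w_n\|\le2C(d,\lambda)\operatorname{dist}(z_0,\Gamma).\tag{4.1}$$

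*Proof* We first recall the convergence argument of [3]. Put $\bar z_k=(u_k,v_k)$ and $W(x,y)=(Ux,Ty)$. For $z\in\Gamma$, condition (1.3) gives

$$\begin{aligned}\|\bar z_k-z\|^2&=\|z_k-z\|^2-2\gamma_k\|r_k\|^2+\gamma_k^2\bigl(\|A^*r_k\|^2+\|B^*r_k\|^2\bigr)\\&\le\|z_k-z\|^2-2\sigma\gamma_k\|r_k\|^2.\end{aligned}$$

Since $W$ is quasi-nonexpansive, it follows that

$$\|z_{k+1}-z\|^2\le\|z_k-z\|^2-2\sigma(1-b)\gamma_k\|r_k\|^2-a(1-b)\|W\bar z_k-z_k\|^2.\tag{4.2}$$

Hence $\gamma_k\|r_k\|^2\to0$ and $r_k\to0$. Also $\|\bar z_k-z_k\|^2\le2\gamma_k\|r_k\|^2\to0$, and so $W\bar z_k-\bar z_k\to0$. The orbit is bounded and finite-dimensional, so it has a cluster point $z^*$. By demiclosedness $z^*\in\Gamma$, and then (4.2) gives $z_k\to z^*$.

Suppose that $w_0,\dots,w_n$ have been accepted. By (4.2), $\|w_j-z^*\|\le\|w_i-z^*\|$ for $i<j$. If $w_i\ne w_j$, the corresponding inequality in (1.5) is therefore strict at $z^*$. If $w_i=w_j$, it holds at every point. Thus all sufficiently late iterates satisfy (1.5), and another point is accepted.

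The accepted sequence is $\lambda$-self-contracted by construction. By (4.2), its diameter is at most $2\operatorname{dist}(z_0,\Gamma)$. Theorem 3.1 gives (4.1). □

### 4.2 Sharpness for nonspreading mappings

A mapping $U$ is *nonspreading*, that is, $0$-strictly pseudononspreading, if

$$2\|Ux-U\tilde x\|^2\le\|Ux-\tilde x\|^2+\|U\tilde x-x\|^2\quad\text{for all }x,\tilde x.$$

Expanding the squares shows that this agrees with the definition in [3]. A nonspreading mapping with a fixed point is quasi-nonexpansive.

**Theorem 4.2** *Let $d\ge3$ and $M>0$. There is a problem (1.1) with $H_1=\mathbb R^{d+1}$ and $H_2=H_3=\mathbb R$, in which $U,T$ are nonspreading and $I-U$, $I-T$ are demiclosed at zero, with the following property. Some orbit of (1.2)–(1.3), with $a_k=\gamma_k=1/2$, lies in a $d$-dimensional subspace, is $\lambda_d$-self-contracted, and satisfies*

$$\operatorname{dist}(z_0,\Gamma)=1,\qquad\sum_k\|z_{k+1}-z_k\|\ge M.$$

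*Consequently, for $1/(d-1)\le\lambda<1$, no constant depending only on $d$ and $\lambda$ can be used in (4.1).*

*Proof* By Lemma 2.5, choose a bump $\psi$ with $\|\psi\|_\infty\le1/24$ and variation at least $2M+2$. Let $L$ be its Lipschitz constant and $N$ its number of breakpoints.

For $n\ge2$, divide $[1/2,1]$ into $n$ equal intervals and place a copy of $\psi$ on each. Extend by zero to obtain an admissible function $\Psi$ on $[0,1]$. It is $L$-Lipschitz, has at most $Nn$ breakpoints and variation at least $M+1$, and satisfies $\|\Psi\|_\infty\le1/(48n)$. Put

$$h_k=\Bigl(1-\frac1{4n^2}\Bigr)^k,\qquad\xi_k=\Psi(h_k).$$

At most $Nn$ of the intervals $(h_{k+1},h_k)$ contain a breakpoint, and each carries variation at most $L/(4n^2)$. We fix $n$ so large that

$$\sum_k\|\xi_{k+1}-\xi_k\|\ge M+1-\frac{NL}{4n}\ge M.\tag{4.3}$$

*The problem.* Identify $H_1$ with $\mathbb R^2\times e^\perp$, and write its points as $(p,\xi)$ with $p=(p_1,p_2)$. Set

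$$A(p,\xi)=p_2,\qquad B=I,\qquad T=0.$$

Let $\phi\in(0,\pi/2)$ satisfy $\sin\phi=1/n$, and put $f=(\cos\phi,\sin\phi)$. Let $P$ be the orthogonal projection of $\mathbb R^2$ onto $\mathbb Rf$, and let $D=\operatorname{diag}(1,1/2)$. Then

$$PDf=\Bigl(1-\frac1{2n^2}\Bigr)f,\qquad\|Df-PDf\|=\frac{\cos\phi}{2n}\ge\frac1{4n}.\tag{4.4}$$

Define $\chi:\mathbb R^2\to e^\perp$ by $\chi(h_kDf)=2\xi_{k+1}-\xi_k$, and by $\chi=0$ elsewhere. Put

$$U(p,\xi)=(Pp,\chi(p)).$$

If $h_k\le1/2$, then $\chi(h_kDf)=0$. Otherwise $\|\chi(h_kDf)\|\le1/(16n)\le\frac12h_k\|Df-PDf\|$. Thus

$$\|\chi(p)\|\le\tfrac12\|p-Pp\|\qquad\text{for all }p\in\mathbb R^2.\tag{4.5}$$

For $x=(p,\xi)$ and $\tilde x=(\tilde p,\tilde\xi)$, Pythagoras' theorem and (4.5) give

$$\begin{aligned}\|Ux-\tilde x\|^2+\|U\tilde x-x\|^2&\ge2\|Pp-P\tilde p\|^2+\|p-Pp\|^2+\|\tilde p-P\tilde p\|^2\\&\ge2\|Pp-P\tilde p\|^2+4\|\chi(p)\|^2+4\|\chi(\tilde p)\|^2\\&\ge2\|Ux-U\tilde x\|^2.\end{aligned}$$

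So $U$ is nonspreading.

By (4.5), $F(U)=\mathbb Rf\times\{0\}$. If $x-Ux\to0$ along a sequence, then $p-Pp\to0$, hence $\chi(p)\to0$ and $\xi\to0$. Therefore $I-U$ is demiclosed at zero. The mapping $T=0$ is also nonspreading, and $I-T$ is demiclosed at zero. Since $\sin\phi\ne0$, we have $\Gamma=\{0\}$.

*The orbit.* Start from $x_0=(f,0)$ and $y_0=0$, so that $\operatorname{dist}(z_0,\Gamma)=1$. We claim that $x_k=(h_kf,\xi_k)$ and $y_k=0$ for all $k$.

If this holds at step $k$, then $r_k=h_k/n\ne0$ and $\|A^*r_k\|=\|B^*r_k\|=|r_k|$. So $\gamma_k=1/2$ satisfies (1.3) with $\varepsilon=\sigma=1/4$. Moreover, $u_k=(h_kDf,\xi_k)$, and (4.4) gives

$$x_{k+1}=\tfrac12(h_kf,\xi_k)+\tfrac12\bigl(h_kPDf,\,2\xi_{k+1}-\xi_k\bigr)=(h_{k+1}f,\xi_{k+1}),\qquad y_{k+1}=0.$$

This proves the claim.

The orbit lies in the $d$-dimensional subspace $\mathbb Rf\times e^\perp\times\{0\}$, and it is isometric to the sequence $h_ke+\Psi(h_k)$. By Lemma 2.4(a) it is $\lambda_d$-self-contracted, and by (4.3) its length is at least $M$. For $\lambda\ge\lambda_d$, Algorithm 1.1 accepts every iterate, which proves the last assertion. □
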